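\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\dzero}{\frac{\mathrm{d}}{\mathrm{d}\tau}\Big|_{\tau=0}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\OPT}{OPT}

\title{Folded Laplace Noise and Black-Box Reductions\\ in Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

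\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the black-box reduction theorem of
Dughmi, Hartline, Kleinberg, and Niazadeh. For $n$ agents with independent
types and values in $[0,1]$, it turns any allocation algorithm into an exactly
Bayesian incentive compatible mechanism that loses at most $\epsilon$ of each
agent's expected value. Types may be multi-dimensional and continuous. The
running time, with unit-cost oracles and real arithmetic, is polynomial in $n$,
$1/\epsilon$, and the covering numbers of the type spaces. The original proof
combines Bernoulli factories with an online algorithm for entropy regularized
matching. We replace both by one maximum weight matching on noisy weights. The
noise is chosen so that the expected matching is exactly the gradient of a
convex function of the true weights, which follows from two applications of an
elementary identity. The number of calls to the allocation algorithm is fixed
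in advance, where the original bound holds in expectation.
\end{abstract}

\section{Introduction}

We give a simple proof of the main theorem of \citet{DHKN}: \emph{For agents
with independent types and values in $[0,1]$, any allocation algorithm can be
converted in polynomial time into an exactly Bayesian incentive compatible
mechanism, at an additive cost of $\epsilon$ in each agent's expected value.}
As in their work, types may be multi-dimensional and continuous, and the
polynomial is in the number of agents, $1/\epsilon$, and the size of the type
spaces. Size here is the number of sets of diameter $\epsilon/3$ needed to
cover a type space, so it is polynomial in $1/\epsilon$ when the doubling
dimension is constant.

Reductions of this kind began with \citet{HL} for single-dimensional agents.
\citet{HKM} and \citet{BH} reduced the multi-dimensional case to a bipartite
matching problem. In the version of \citet{HKM}, an agent's report is hidden
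among random \emph{replica} types, the replicas are matched to random
\emph{surrogate} types, and the algorithm is run on the agent's surrogate. A
maximum weight matching gives the right incentives. But the weights are
expectations that can only be sampled, and optimizing their empirical averages
gives only approximate incentive compatibility.

\citet{DHKN} removed the approximation in two stages. First they sample exactly
from exponential weights, by a sequence of three ``Bernoulli races,'' the last
of which relies on the doubling factory of \citet{NP}. Then they use this
sampler to solve an entropy regularized matching program online, following
\citet{AD}. The second stage needs Lagrangian duality, a regret bound,
martingale concentration, and a separate procedure to estimate the optimal
value. We know of no simpler proof in later work. \citet{COVZ} build on both
stages in their extension to revenue. \citet{NPS} and \citet{PN} construct
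factories that sample a matching with exactly prescribed marginals, the latter
in expected polynomial time when the marginals are not too small. These
factories start from coins for the marginals, whereas a mechanism has coins
only for the weights.

\paragraph{Truthful Maximization from Samples.}
Our starting point is that a mechanism does not have to sample from a
distribution specified beforehand. It suffices that the expected allocation be
the gradient of \emph{some} convex function of the weights \citep{Rochet}. If
the weight vector $w$ were known, maximizing $w$ plus independent noise would
have this property, because changing $w$ translates the input of the maximizer.
Coin flips can imitate a translation to first order, and this turns out to be
enough.

Draw a vector of independent Laplace variables, pick a coordinate at random,
and flip the coin for that coordinate. On heads, \emph{fold} the coordinate,
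that is, replace it by its absolute value. Our algorithm adds up $N$ such
vectors and one unfolded vector, and returns the best feasible solution for the
sum. An infinitesimal change in $w$ acts on each summand as a translation acts
on the Laplace density (Lemma~\ref{lem:shift}). Used once, this fact shows that
the expected solution is a gradient. Used again, it shows that the potential is
convex. A variance calculation bounds the loss in weight.

Several ingredients are familiar. That an expected perturbed maximizer is the
gradient of the expected maximum is classical in discrete choice
\citep{McFadden}. It is used, together with differentiation of the noise
density, by \citet{ALST} and \citet{BBTCVB}. \citet{KV} perturb linear
optimization by Laplace noise, and \citet{DR} use random perturbations for
truthful reductions when values can be computed exactly. The two halves of
Lemma~\ref{lem:shift} are the usual derivative formula for Bernstein
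polynomials and the Stein identity for the Laplace distribution. In
approximation theory, \citet{BPS} use integration by parts to construct a
different positive polynomial operator that preserves convexity. What we
believe to be new is the folded noise and its use to obtain exact incentives
from samples.

\paragraph{The Black-box Reduction.}
The rest of the argument follows earlier work. The replica-surrogate matching
and the covering argument for its welfare are due to \citet{HKM}. The payments
are the implicit payments of \citet[Section~6]{DHKN}, which go back to
\citet{APTT} and \citet{HL}. We prove what we need about each, so the proof
relies on no result from these papers. With market size $m$, the allocation
rule makes $\lceil 8m^5/\epsilon^2\rceil$ non-adaptive calls to the algorithm
and computes one matching for each agent. It comes within $\epsilon$ of the
value that the agent would get if the weights were known exactly.

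\paragraph{Organization.}
Section~\ref{sec:noise} introduces folded noise and proves the identity.
Section~\ref{sec:max} applies it to linear maximization from samples, and in
particular to matching. Section~\ref{sec:reduction} derives the reduction.

\section{Basics of Folded Laplace Noise}
\label{sec:noise}

We are given $d$ coins with unknown biases $w=(w_1,\dots,w_d)\in[0,1]^d$, and
all flips are independent. This covers the expectations from samples model of
\citet{DHKN}: a sample $V\in[0,1]$ yields a coin of bias $\E[V]$ if we declare
heads with probability $V$.

A \emph{Laplace vector} is a random $\xi\in\R^d$ with density
$\rho(z)=2^{-d}e^{-\|z\|_1}$. Its coordinates are independent standard
exponential variables with independent fair signs, so $\E|\xi_a|=1$ and
$\E[\xi_a^2]=2$. We write $\sgn z$ for the vector of signs of $z$.

\begin{definition}[Folded Vector]
Draw a Laplace vector $\xi$ and a uniform index $a\in\{1,\dots,d\}$, and flip
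coin $a$. On heads replace $\xi_a$ by $|\xi_a|$, and on tails change nothing.
The result $Z$ is a \emph{folded vector}.
\end{definition}

Given $a$, the density of $Z$ is $\rho(z)(1+\sgn z_a)$ on heads and $\rho(z)$
on tails. Averaging over the flip and the index shows that $Z$ has density
\begin{equation}
\label{eq:density}
\rho(z)\Bigl(1+\tfrac1d\ip{w}{\sgn z}\Bigr).
\end{equation}
Coordinate $a$ is folded with probability $w_a/d$, and folding preserves
magnitudes. Hence
\begin{equation}
\label{eq:moments}
\E[Z_a]=w_a/d,\qquad \E[Z_a^2]=2.
\end{equation}

Let $S_\ell^w$ be the sum of $\ell$ independent folded vectors, with $S_0^w=0$,
and let $\xi$ be a Laplace vector independent of it. We write $\partial_u$ for
the derivative with respect to $w$ in direction $u\in\R^d$. The following lemma
converts a change of the biases into a translation.

\begin{lemma}
\label{lem:shift}
Let $\ell\ge1$, and let $f:\R^d\to\R$ be measurable with
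$|f(y)|\le C(1+\|y\|_1)$ for some constant $C$. Then $\E[f(S_\ell^w)]$ is a
polynomial in $w$, and for all $w\in[0,1]^d$ and $u\in\R^d$,
\[
\partial_u\,\E\bigl[f(S_\ell^w)\bigr]
=\frac{\ell}{d}\cdot\dzero\E\bigl[f(S_{\ell-1}^w+\xi+\tau u)\bigr].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:density},
\[
\E\bigl[f(S_\ell^w)\bigr]=\int f(z^1+\dots+z^\ell)\prod_{i=1}^{\ell}
\rho(z^i)\Bigl(1+\tfrac1d\ip{w}{\sgn z^i}\Bigr)\,
\mathrm{d}z^1\cdots\mathrm{d}z^\ell .
\]
Expanding the product gives a polynomial in $w$ whose coefficients are
convergent integrals. The product rule produces $\ell$ terms, equal by
symmetry, so
\begin{equation}
\label{eq:score}
\partial_u\,\E\bigl[f(S_\ell^w)\bigr]
=\frac{\ell}{d}\,\E\bigl[f(S_{\ell-1}^w+\xi)\,\ip{u}{\sgn\xi}\bigr].
\end{equation}
On the other hand, $\xi+\tau u$ has density $\rho(z-\tau u)$, so
\[
\E\bigl[f(S_{\ell-1}^w+\xi+\tau u)\bigr]
=\E\bigl[f(S_{\ell-1}^w+\xi)\,e^{\|\xi\|_1-\|\xi-\tau u\|_1}\bigr].
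\]
Almost surely no coordinate of $\xi$ is zero, and then the exponential factor
has derivative $\ip{u}{\sgn\xi}$ at $\tau=0$. Its exponent is at most
$|\tau|\,\|u\|_1$ in absolute value, so its difference quotients at $0$ are
bounded by $e^{\|u\|_1}$ for $|\tau|\le1$. By dominated convergence, the
derivative of the last display at $\tau=0$ is the expectation on the right of
\eqref{eq:score}.
\end{proof}

\section{Truthful Maximization from Samples}
\label{sec:max}

Let $X\subset\R^d$ be a finite nonempty set of feasible solutions. Write
$h(y)=\max_{x\in X}\ip{y}{x}$, and let $M(y)\in X$ attain the maximum, with
ties broken by a fixed measurable rule. We want a random solution whose
expected weight under $w$ is close to $h(w)$ and whose mean is the gradient of
a convex function of $w$.

\begin{algorithm}[ht]
\caption{Folded Maximization (with integer parameter $N\ge1$)}
\label{alg:fold}
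\begin{algorithmic}[1]
\State \textbf{input} $d$ coins with unknown biases $w$, and a linear
maximizer $M$ over $X$.
\State Draw folded vectors $Z^1,\dots,Z^N$ and a Laplace vector $\xi$, all
independent.
\State Output $M(Y)$, where $Y=Z^1+\dots+Z^N+\xi$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fold} uses exactly $N$ coin flips. Denote its expected
output by $x(w)=\E[M(S_N^w+\xi)]$.

\subsection{The Convex Potential}

\begin{theorem}
\label{thm:convex}
For every $N\ge1$, the polynomial $\Phi(w)=\frac{d}{N+1}\,\E[h(S_{N+1}^w)]$ is
convex on $[0,1]^d$ and satisfies $\nabla\Phi(w)=x(w)$ there.
\end{theorem}

\begin{proof}
The function $h$ is Lipschitz, and off finitely many hyperplanes it is
differentiable with gradient $M$. Since $Y=S_N^w+\xi$ has a density, it avoids
these hyperplanes almost surely. Lemma~\ref{lem:shift} with $f=h$ and
$\ell=N+1$, followed by dominated convergence, gives
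\[
\partial_u\Phi(w)=\dzero\E\bigl[h(Y+\tau u)\bigr]
=\E\bigl[\ip{u}{M(Y)}\bigr]=\ip{u}{x(w)} .
\]
Thus $\nabla\Phi=x$.

Now fix $u$. For every $y$, the quantity $\ip{u}{M(y+\tau u)}$ is a subgradient
of the convex function $\tau\mapsto h(y+\tau u)$, so it is nondecreasing in
$\tau$. Hence the bounded function $g(y)=\E[\ip{u}{M(y+\xi)}]$ is nondecreasing
in direction $u$. We have just shown that $\partial_u\Phi(w)=\E[g(S_N^w)]$.
Lemma~\ref{lem:shift} with $f=g$ and $\ell=N$ therefore gives
\[
\partial_u^2\Phi(w)=\frac Nd\cdot\dzero
\E\bigl[g(S_{N-1}^w+\xi+\tau u)\bigr]\ \ge\ 0 .
\]
This holds for all $u$ and all $w\in[0,1]^d$, so $\Phi$ is convex on the cube.
\end{proof}

\begin{remark}
In the terminology of \citet{DHKN}, the algorithm is maximal-in-range. Indeed,
put $c(x')=\max_{w'\in[0,1]^d}(\ip{w'}{x'}-\Phi(w'))$. Then
$\ip{w}{x'}-c(x')\le\Phi(w)$ for every $x'$, with equality at $x'=x(w)$.
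\end{remark}

\subsection{The Loss in Weight}

Theorem~\ref{thm:convex} holds for any number of flips. The choice of $N$
matters only for the quality of the solution.

\begin{theorem}
\label{thm:loss}
If $X$ has Euclidean diameter at most $D$, then for every $w\in[0,1]^d$,
\[
\ip{w}{x(w)}\ \ge\ h(w)-2D\sqrt{d^3/N}.
\]
\end{theorem}

\begin{proof}
Let $\hat w=(d/N)Y$. By \eqref{eq:moments}, $\E[\hat w]=w$ and each coordinate
of $Y$ has variance at most $2(N+1)\le4N$. So $\E\|\hat w-w\|_2^2\le4d^3/N$.
Since $M(Y)$ is optimal for $\hat w$,
\[
\ip{w}{M(w)-M(Y)}\le\ip{w-\hat w}{M(w)-M(Y)}\le D\,\|w-\hat w\|_2 .
\]
Take expectations and use $\E\|w-\hat w\|_2\le(\E\|w-\hat w\|_2^2)^{1/2}$.
\end{proof}

For perfect matchings in the complete $m\times m$ bipartite graph, $X$ is the
set of permutation matrices and $M$ is any maximum weight perfect matching
algorithm. Substituting $d=m^2$ and $D=\sqrt{2m}$ gives the following.

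\begin{corollary}
\label{cor:matching}
Let $\epsilon>0$ and $N=\lceil8m^5/\epsilon^2\rceil$. For any edge biases
$w\in[0,1]^{m\times m}$, Algorithm~\ref{alg:fold} outputs a perfect matching
whose expected weight is within $\epsilon m$ of the maximum.
\end{corollary}

Theorem~\ref{thm:convex} and Corollary~\ref{cor:matching} give the guarantee
that \citet[Sections~5.4--5.6]{DHKN} prove for their online algorithm. They
also cover the many-to-one instances used there, which become square when each
right vertex is listed once per unit of its capacity.

\section{A Bayesian Incentive Compatible Reduction}
\label{sec:reduction}

\subsection{The Bayesian Setting}

There are $n$ agents. Agent $k$ has a private type $t^k\in\T^k$, drawn from a
prior $F^k$ independently of the other types. A type $t$ has value
$v(t,o)\in[0,1]$ for outcome $o$, and agents maximize expected value minus
expected payment. An allocation algorithm $\A$, possibly randomized, maps type
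profiles to outcomes. Agent $k$'s expected value under $\A$ is
$\val^k(\A)=\E[v(t^k,\A(t^1,\dots,t^n))]$, and the expected welfare is the sum
of these values. All sets and maps are assumed measurable.

A mechanism is \emph{Bayesian incentive compatible} (BIC) if every type of
every agent maximizes her expected utility by reporting truthfully, when the
other agents draw their types from the priors and report them truthfully. It is
\emph{interim individually rational} if this utility is nonnegative.

The reduction may sample the priors, evaluate $v$, and call $\A$. Each of these
counts as one step, as does an arithmetic operation on reals or a draw of a
uniform or exponential variable.

\subsection{Surrogate Selection by Folded Matching}

For types $r,s\in\T^k$, let
\[
w^k(r,s)=\E\bigl[v(r,\A(s,\mathbf t^{-k}))\bigr],
\]
where the other agents' types $\mathbf t^{-k}$ are drawn from their priors. To
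flip a coin with this bias, draw a fresh $\mathbf t^{-k}$, compute
$o=\A(s,\mathbf t^{-k})$, and declare heads with probability $v(r,o)$. The
following is the construction of \citet{HKM}, with Algorithm~\ref{alg:fold} as
the matching algorithm.

\begin{definition}[Allocation Rule $\tilde\A$]
\label{def:alloc}
Fix a market size $m\ge1$ and $\epsilon>0$, and let
$N=\lceil8m^5/\epsilon^2\rceil$. For each agent $k$, with fresh randomness:
\begin{enumerate}
\item Place her report at a uniformly random position $i^*$ in a list of
\emph{replicas} $r_1,\dots,r_m$. Draw the other replicas, and
\emph{surrogates} $s_1,\dots,s_m$, independently from $F^k$.
\item Run Algorithm~\ref{alg:fold} on the coins with biases
$W_{ij}=w^k(r_i,s_j)$ to obtain a perfect matching $\pi$ of replicas to
surrogates. Set $\sigma^k=s_{\pi(i^*)}$.
\end{enumerate}
The outcome is $o=\A(\sigma^1,\dots,\sigma^n)$.
\end{definition}

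\begin{lemma}
\label{lem:stationary}
Suppose that the agents other than $k$ report types drawn from their priors.
Conditioned on agent $k$'s report and on all the randomness used to select
$\sigma^k$, any fixed type $t\in\T^k$ has expected value $w^k(t,\sigma^k)$ for
the outcome.
\end{lemma}

\begin{proof}
Consider an agent whose report is drawn from her prior. Her replicas and
surrogates are i.i.d.\ whatever the value of $i^*$, and step~2 computes $\pi$
without looking at $i^*$. Hence
\begin{equation}
\label{eq:indep}
i^*\text{ is uniform and independent of }(r_1,\dots,r_m,s_1,\dots,s_m,\pi).
\end{equation}
As $\pi$ is a bijection, $\pi(i^*)$ is uniform and independent of the
surrogates. Her selected surrogate is therefore distributed according to her
prior. Each agent's selection uses only her own report and fresh randomness, so
the selected surrogates of the agents other than $k$ are independent of one
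another and of everything conditioned on. They thus have the law of
$\mathbf t^{-k}$ in the definition of $w^k$.
\end{proof}

\subsection{Implicit Payments and Incentives}

\begin{definition}[Payments]
\label{def:pay}
Suppose agent $k$ reports $t'$ and the outcome is $o$. Keep her position,
replicas and surrogates, and draw $\theta$ uniformly from $[0,1]$. Repeat
step~2 with the heads probabilities in row $i^*$ multiplied by $\theta$, and
let $\sigma'$ be the surrogate now matched to $i^*$. Compute
$o'=\A(\sigma',\mathbf t^{-k})$ for a fresh $\mathbf t^{-k}$, and charge
$v(t',o)-v(t',o')$.
\end{definition}

\begin{theorem}
\label{thm:bic}
The mechanism of Definitions~\ref{def:alloc} and~\ref{def:pay} is BIC and
interim individually rational. When the other agents are truthful, each type's
expected payment is nonnegative.
\end{theorem}

\begin{proof}
Fix agent $k$, with true type $t$ and report $t'$, and let the others be
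truthful. Condition on $i^*$, the other replicas, and the surrogates. Let $W$
and $W'$ be the bias matrices for $r_{i^*}=t$ and $r_{i^*}=t'$. They agree
outside row $i^*$. Let $W^0$ be either of them with that row set to zero.

The agent receives surrogate $s_j$ with probability $x(W')_{i^*j}$. By
Lemma~\ref{lem:stationary}, her expected value is $\ip{x(W')}{W-W^0}$. In the
same way, her expected payment is
\begin{align*}
p&=\ip{x(W')}{W'-W^0}
-\int_0^1\ip{x(W^0+\theta(W'-W^0))}{W'-W^0}\,\mathrm{d}\theta\\
&=\ip{\nabla\Phi(W')}{W'-W^0}-\Phi(W')+\Phi(W^0),
\end{align*}
because $x=\nabla\Phi$ by Theorem~\ref{thm:convex}. Since $\Phi$ is convex, we
have $p\ge0$, and her expected utility is
\[
\Phi(W')+\ip{\nabla\Phi(W')}{W-W'}-\Phi(W^0)\ \le\ \Phi(W)-\Phi(W^0).
\]
Equality holds for $t'=t$. In that case the utility equals the integral above,
whose integrand is nonnegative. Averaging over the conditioning proves all
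three claims.
\end{proof}

\subsection{The Loss in Social Welfare}

Let $\OPT^k_m$ be $1/m$ times the expected maximum weight of a perfect matching
between $m$ replicas and $m$ surrogates, all i.i.d.\ from $F^k$, under the
weights $w^k$. This is agent $k$'s expected value in the ideal reduction of
\citet{HKM}, which knows the weights exactly.

\begin{theorem}
\label{thm:welfare}
Under truthful reporting, $\val^k(\tilde\A)\ge\OPT^k_m-\epsilon$ for every
agent $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stationary} and then \eqref{eq:indep},
\[
\val^k(\tilde\A)=\E\bigl[W_{i^*\pi(i^*)}\bigr]
=\frac1m\,\E\Bigl[\sum_iW_{i\pi(i)}\Bigr].
\]
Apply Corollary~\ref{cor:matching} for each choice of replicas and surrogates.
\end{proof}

It remains to choose $m$. The distance between two types is
$\sup_o|v(t,o)-v(t',o)|$. The next lemma is a one-scale version of the covering
argument of \citet{HKM}.

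\begin{lemma}
\label{lem:cover}
If $\T^k$ can be partitioned into at most $K$ cells of diameter at most
$\epsilon$, then $\OPT^k_m\ge\val^k(\A)-\epsilon-\sqrt{K/(2m)}$.
\end{lemma}

\begin{proof}
Match as many replicas as possible to surrogates in the same cell, and complete
the matching arbitrarily. The edge at $s_j$ has weight at least
$w^k(s_j,s_j)-\epsilon$ if it lies within a cell, and at least
$w^k(s_j,s_j)-1$ otherwise. Also $\E[w^k(s_j,s_j)]=\val^k(\A)$.

Let $q_c$ be the probability of cell $c$, and let $B_c$ be its number of
replicas minus its number of surrogates. Then $B_c$ has mean zero and variance
at most $2mq_c$. The expected number of edges that do not lie within a cell is
\[
\tfrac12\sum_c\E|B_c|\le\tfrac12\sum_c\sqrt{2mq_c}\le\sqrt{mK/2},
\]
by Cauchy--Schwarz. Sum the edge weights and divide by $m$.
\end{proof}

\subsection{The Complete Reduction}

\begin{corollary}[BIC black-box reduction]
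\label{cor:main}
Consider $n$ agents with independent types and values in $[0,1]$, an arbitrary
allocation algorithm $\A$, and $\epsilon\in(0,1)$. Suppose that each type space
can be partitioned into at most $K$ cells of diameter at most $\epsilon$. With
$m=\lceil K/(2\epsilon^2)\rceil$, the mechanism of
Definitions~\ref{def:alloc} and~\ref{def:pay}
\begin{enumerate}
\item is exactly BIC and interim individually rational;
\item satisfies $\val^k(\tilde\A)\ge\val^k(\A)-3\epsilon$ for every agent $k$;
\item makes $O(nK^5/\epsilon^{12})$ calls to $\A$ and takes
$\mathrm{poly}(n,K,1/\epsilon)$ steps on every execution.
\end{enumerate}
If the type spaces have doubling dimension at most $\Delta$, one can take
$K=(2/\epsilon)^\Delta$.
\end{corollary}

\begin{proof}
Part~1 is Theorem~\ref{thm:bic}. Part~2 follows from Theorem~\ref{thm:welfare}
and Lemma~\ref{lem:cover}. For part~3, the mechanism runs
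Algorithm~\ref{alg:fold} twice per agent and calls $\A$ exactly $n(2N+1)+1$
times, where $N=O(K^5/\epsilon^{12})$. A folded vector takes $O(n+m^2)$ steps,
and a maximum weight perfect matching takes $O(m^3)$.

Doubling dimension at most $\Delta$ means that every set of types splits into
at most $2^\Delta$ sets of at most half its diameter. A type space has diameter
at most $1$. After $\lceil\log_2(1/\epsilon)\rceil$ rounds of splitting there
are at most $(2/\epsilon)^\Delta$ cells, each of diameter at most $\epsilon$.
\end{proof}

\begin{remark}
For constant $\Delta$ the running time is polynomial in $n$ and $1/\epsilon$.
For arbitrary $\Delta\ge1$ and $\epsilon\le1/2$ it is polynomial in $n$ and
$1/\epsilon^\Delta$. These are the guarantees of \citet[Section~5.7]{DHKN}.
In place of Lemma~\ref{lem:cover}, they quote from \citet{HKM} the bound
$\OPT_m^k\ge\val^k(\A)-2\epsilon$ for $\Delta\ge2$ and
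$m\ge1/(2\epsilon^{\Delta+1})$. Theorems~\ref{thm:bic} and~\ref{thm:welfare}
hold for every $m$, so their smaller market size can be used here too.
\end{remark}

\section{Summary and Open Questions}

We obtained the exact reduction of \citet{DHKN} by running an ordinary matching
algorithm on a sum of folded Laplace vectors. The step that makes the
incentives exact, Theorem~\ref{thm:convex}, uses nothing about matchings and
applies to linear maximization over any finite set. The reduction keeps the
limitations of the original.

\begin{itemize}
\item \emph{Dependence on dimension.} The running time is exponential in
$\Delta$. \citet{GLT} prove an exponential query lower bound for
welfare-preserving reductions, already for one additive agent with independent
item values.
\item \emph{Guarantees in expectation.} Individual rationality and
nonnegativity of payments hold in expectation. As with the implicit payments of
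\citet{DHKN}, a realized payment lies in $[-1,1]$ and can be negative.
\end{itemize}

Two questions remain. We have not optimized the number of flips in
Corollary~\ref{cor:matching}; does exact incentive compatibility require
asymptotically more samples than approximate optimization alone? And can folded
noise also simplify the revenue-preserving transformation of \citet{COVZ},
where edge weights may be negative and subsidies must be controlled?

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2014)]{ALST}
Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari.
Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem[Agrawal and Devanur(2015)]{AD}
Shipra Agrawal and Nikhil~R. Devanur.
Fast algorithms for online stochastic convex programming.
In \emph{SODA}, pages 1405--1424, 2015.

\bibitem[Archer et~al.(2004)]{APTT}
Aaron Archer, Christos Papadimitriou, Kunal Talwar, and \'Eva Tardos.
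An approximate truthful mechanism for combinatorial auctions with single
parameter agents. \emph{Internet Mathematics}, 1(2):129--150, 2004.

\bibitem[Bei and Huang(2011)]{BH}
Xiaohui Bei and Zhiyi Huang.
Bayesian incentive compatibility via fractional assignments.
In \emph{SODA}, pages 720--733, 2011.

\bibitem[Berthet et~al.(2020)]{BBTCVB}
Quentin Berthet, Mathieu Blondel, Olivier Teboul, Marco Cuturi, Jean-Philippe
Vert, and Francis Bach.
Learning with differentiable perturbed optimizers. In \emph{NeurIPS}, 2020.

\bibitem[Bondarenko et~al.(2026)]{BPS}
Andriy Bondarenko, Andriy Prymak, and Igor Shevchuk.
Convex polynomial approximation on the unit ball. arXiv:2611.21329, 2026.

\bibitem[Cai et~al.(2021)]{COVZ}
Yang Cai, Argyris Oikonomou, Grigoris Velegkas, and Mingfei Zhao.
An efficient $\varepsilon$-BIC to BIC transformation and its application to
black-box reduction in revenue maximization. In \emph{SODA}, 2021.
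arXiv:1911.10172.

\bibitem[Dughmi et~al.(2021)]{DHKN}
Shaddin Dughmi, Jason Hartline, Robert Kleinberg, and Rad Niazadeh.
Bernoulli factories and black-box reductions in mechanism design.
\emph{Journal of the ACM}, 68(2), 2021. Preliminary version in \emph{STOC}
2017. arXiv:1703.04143.

\bibitem[Dughmi and Roughgarden(2010)]{DR}
Shaddin Dughmi and Tim Roughgarden.
Black-box randomized reductions in algorithmic mechanism design.
In \emph{FOCS}, 2010.

\bibitem[Gergatsouli et~al.(2019)]{GLT}
Evangelia Gergatsouli, Brendan Lucier, and Christos Tzamos.
The complexity of black-box mechanism design with priors. In \emph{EC}, 2019.
arXiv:1906.10794.

\bibitem[Hartline et~al.(2015)]{HKM}
Jason~D. Hartline, Robert Kleinberg, and Azarakhsh Malekian.
Bayesian incentive compatibility via matchings.
\emph{Games and Economic Behavior}, 92:401--429, 2015. Preliminary version in
\emph{SODA} 2011.

\bibitem[Hartline and Lucier(2010)]{HL}
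Jason~D. Hartline and Brendan Lucier.
Bayesian algorithmic mechanism design. In \emph{STOC}, pages 301--310, 2010.

\bibitem[Kalai and Vempala(2005)]{KV}
Adam Kalai and Santosh Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[McFadden(1981)]{McFadden}
Daniel McFadden.
Econometric models of probabilistic choice. In \emph{Structural Analysis of
Discrete Data with Econometric Applications}. MIT Press, 1981.

\bibitem[Nacu and Peres(2005)]{NP}
\c{S}erban Nacu and Yuval Peres.
Fast simulation of new coins from old.
\emph{Annals of Applied Probability}, 15(1A):93--115, 2005.

\bibitem[Niazadeh et~al.(2021)]{NPS}
Rad Niazadeh, Renato Paes~Leme, and Jon Schneider.
Combinatorial Bernoulli factories: matchings, flows and other polytopes.
In \emph{STOC}, 2021. arXiv:2011.03865.

\bibitem[Paes~Leme and Niazadeh(2026)]{PN}
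Renato Paes~Leme and Rad Niazadeh.
Combinatorial Bernoulli factories with polynomially many coins.
arXiv:2611.17223, 2026.

\bibitem[Rochet(1987)]{Rochet}
Jean-Charles Rochet.
A necessary and sufficient condition for rationalizability in a quasi-linear
context. \emph{Journal of Mathematical Economics}, 16(2):191--200, 1987.

\end{thebibliography}
\end{document}
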